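# Approximating All Orders of Linear-Programming-Based Lifting with One Semidefinite Program

Claude

*Autonomous unpublished manuscript*

The LP-based lifting procedure of Dey and Richard strengthens a cut one coefficient at a time, and its outcome depends on the order of the variables. We ask whether all orders can be exploited at once. Consider a bounded pure integer program with $m$ nonnegative variables and $n$ constraints, and a valid inequality with integer coefficients whose variables are lifted from zero. For fixed $\varepsilon>0$, we compute in polynomial time a valid strengthening, possibly fractional, whose weighted coefficient gain is at least $1-\varepsilon$ times that of the best order. In contrast, finding even a roughly optimal order is NP-hard. The algorithm rests on a semidefinite relaxation of size $nm^{O(1/\varepsilon)}$ that retains a $1-\varepsilon$ fraction of every coefficient improvement of every order. We prove that the exponent is optimal, up to a constant factor, among all semidefinite formulations. It drops to $O(1/\sqrt\varepsilon)$ when the lifting problems are not rounded. For 0-1 packing problems, a constant level of the Lasserre hierarchy approximates any fixed number of rounds of lifted Chvátal–Gomory cuts.

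*Key words:* Integer Programming, Lifting, Semidefinite Programming

## 1. Introduction

Sequential lifting is a standard way to strengthen a valid inequality for an integer program (IP); see Padberg (1973), Wolsey (1976) and Zemel (1978). Exact lifting requires one IP per coefficient, so it is natural to solve linear programs (LPs) instead; see Kaparis and Letchford (2008) and Andersen and Pochet (2010). Dey and Richard (2009) developed such a procedure for general integer variables and multiple constraints. It solves one LP per coefficient and may round the result.

An increase in one coefficient leaves less room for the next, so the order matters. The primal algorithm of Dey and Richard proved optimality for 48 of 50 binary knapsack instances with an order based on reduced costs. It did so for 41 with a random order and for 31 with the reversed order. This raises a question: *can one efficiently obtain a cut that is nearly as strong as the one given by the best of the $m!$ orders?*

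We show that one can, for every bounded pure IP and every starting inequality with integer coefficients, when variables are lifted from zero. The cut need not come from any order, and its coefficients may be fractional. Unless P = NP, neither feature can be avoided.

The closest earlier results are of two types. Lovász and Schrijver (1991) showed that their semidefinite relaxation of a 0-1 program satisfies an inequality with nonnegative coefficients if the LP relaxation implies it whenever a variable of its support is fixed to one; see also Goemans and Tunçel (2001). Sequential lifting does not meet this hypothesis, because only the last variable is tested against the final inequality.

Second, Mastrolilli (2020) showed that the Lasserre hierarchy approximates any fixed number of Chvátal closures of a 0-1 packing polytope. Eisenbrand et al. (2026) give polyhedral formulations that approximate the Gomory closure of such polytopes. These results do not cover lifting, since a single pass can produce an inequality of arbitrarily large Chvátal rank. We extend Mastrolilli's theorem to closures that include the lifted cuts.

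Our main tool is a polynomial identity that adds up the lifting problems of an order so that the order disappears from the sum. Several ingredients are borrowed. Orthogonal polynomials give related sum-of-squares bounds in Potechin (2020) and Fang and Fawzi (2021). Treating small and large right-hand sides separately follows Bienstock and Zuckerberg (2006) and Mastrolilli (2020). Our lower bounds are reductions to a theorem of Lee et al. (2015).

In Section 2, we describe the inequalities that LP-based lifting can produce and show that choosing an order is hard. In Section 3, we construct the relaxation and the cut improvement algorithm. In Section 4, we bound the size of all such relaxations from below. In Section 5, we study repeated lifting for packing problems. We conclude in Section 6.

## 2. Lifting in an arbitrary order

In Section 2.1, we define a class of inequalities that contains the output of LP-based lifting for every order. In Section 2.2, we show that optimizing over orders is intractable.

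### 2.1. Lifting chains

Let $P=\{x\in\mathbb R^m\mid Ax\le b\}$ be a rational polytope with $m\ge2$, whose $n$ rows $A_ix\le b_i$ include $x\ge0$. Let $X=P\cap\mathbb Z^m$ and $P^j=\{x\in P\mid x_j\ge1\}$. Until Section 5, we assume that every $P^j$ is nonempty, since otherwise $x_j$ can be removed.

We are given an inequality $\alpha x\le r$, valid for $X$, with $\alpha\in\mathbb Z^m$ and $r\in\mathbb Z$. We call it the *seed* and write $s(x)=r-\alpha x$ for its slack. No assumption is made on the signs of $A$ or $\alpha$.

**Definition 1** *A* chain *is a sequence $0=\delta^0,\delta^1,\dots,\delta^T=\delta$ with $\delta^t=\delta^{t-1}+\lambda_te_{j_t}$ and $\lambda_t>0$. It is* unrounded *if*

$$\delta^tx\le s(x)\qquad\forall x\in P^{j_t},\ \forall t. \tag{1}$$

*It is* rounded *if every $\lambda_t$ is an integer and*

$$\delta^tx< s(x)+1\qquad\forall x\in P^{j_t},\ \forall t. \tag{2}$$

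*We denote the sets of endpoints $\delta$ of unrounded and rounded chains by $\bar{\mathcal D}$ and $\mathcal D$, respectively.*

In both cases $(\alpha+\delta)x\le r$ is valid for $X$. Indeed, for $x\in X$, either $\delta x=0$, or $\delta x=\delta^tx$ for the last $t$ with $x_{j_t}\ge1$.

Given an order $\pi$, *greedy lifting* visits each variable once and takes the largest permitted step, if there is one. We denote its result by $\delta^\pi$ with rounding and by $\bar\delta^\pi$ without. Chains are more general, since they allow partial steps and repeated visits.

We now relate chains to the procedure of Dey and Richard. Let $\alpha'$ be the current coefficient vector, let $x_j$ be the next variable, and define

$$\Gamma(\mu)=\min\Big\{r-\sum_{l\ne j}\alpha'_lx_l\ \Big|\ x\in P,\ x_j=\mu\Big\}.$$

A new coefficient $\beta$ satisfies (1) if $\Gamma(\mu)\ge\beta\mu$ for all $\mu\ge1$. It satisfies (2) if $\Gamma(\mu)>\beta\mu-1$ for all $\mu\ge1$.

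Dey and Richard assume that $\Gamma(0)\le0$, so convexity gives $\Gamma(\mu)\ge\mu\Gamma(1)$ for $\mu\ge 1$. Hence their unrounded coefficient $\Gamma(1)$ satisfies (1). Their integer coefficient (their Corollary 8) is $\lceil\Gamma(1)\rceil$ when $\Gamma$ has a subgradient of at least this value at $1$, and is $\lceil\Gamma(1)\rceil-1$ otherwise. It satisfies (2) in both cases. For 0-1 programs, greedy lifting uses exactly the coefficients $\Gamma(1)$ and $\lceil\Gamma(1)\rceil$ whenever they are improvements.

Lifting an integer slack, or lifting from an upper bound, is covered by making that slack a variable. We do not treat lifting from interior values.

### 2.2. Difficulty of choosing an order

We measure an improvement $\delta$ by $w\delta$, where $w\in\mathbb Q^m_+$ is given. For instance, if $w$ is a point to be cut off, then $w\delta$ is the gain in violation. The following result is a consequence of the lifting of cliques in Padberg (1973).

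**Proposition 2** *For every fixed $\eta\in(0,1)$, it is NP-hard to find an integer vector $\gamma\ge0$ such that $(\alpha+\gamma)x\le r$ is valid for $X$ and $w\gamma\ge m^{\eta-1}\max_\pi w\delta^\pi$. It is also NP-hard to find an order with this guarantee, with or without rounding.*

**Proof** Given a graph $G$, add a triangle joined to all its vertices. Let $P$ be defined by nonnegativity and the edge inequalities. Let the seed be the triangle inequality, and let $w$ be the incidence vector of $V(G)$.

Suppose that the current inequality is that of a clique $C$. Greedy lifting gives $j\notin C$ the coefficient one if $j$ is adjacent to all of $C$, and zero otherwise. So the vectors $\delta^\pi=\bar\delta^\pi$ are the incidence vectors of the maximal cliques of $G$. Further, every valid integer $\gamma\ge 0$ is the incidence vector of a clique. The result follows because maximum clique is NP-hard to approximate within $|V(G)|^{1-\eta}$ for every $\eta>0$ (Zuckerman 2007). $\square$

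## 3. A relaxation for all lifting orders

In Section 3.1, we combine the steps of a chain into one identity. This identity is effective when the slack of the seed is large. In Section 3.2, we treat small slacks. In Section 3.3, we derive the relaxation and the algorithm. We abbreviate "sum of squares of polynomials" by SOS.

### 3.1. Summing the lifting problems of a chain

For an integer $d\ge0$, let

$$\varepsilon_d=\frac{2}{(d+1)(d+2)}.$$

We need the following univariate fact, which is proven in the appendix.

**Proposition 3** *There is a polynomial $q$ of degree $d$ such that $F(u)=\varepsilon_d^{-1}\int_0^u(1-v)q(v)^2\,dv$ satisfies $u+F(u)\le1+\varepsilon_d$ for all $u\in\mathbb R$.*

**Proposition 4** *For every affine function $h$ and every chain,*

$$h^{2d+1}\big((1+\varepsilon_d)h-\delta x\big)=\sigma_0+\sum_{t=1}^Tx_{j_t}\,(h-\delta^tx)\,\sigma_t, \tag{3}$$

*where $\sigma_0$ is an SOS of degree at most $2d+2$ and $\sigma_1,\dots,\sigma_T$ are SOS of degree at most $2d$.*

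**Proof** Define the homogeneous polynomials $q(v,h)=h^dq(v/h)$ and

$$F(u,h)=h^{2d+2}F(u/h)=\varepsilon_d^{-1}\int_0^u(h-v)\,q(v,h)^2\,dv.$$

The univariate polynomial $1+\varepsilon_d-u-F(u)$ is nonnegative by Proposition 3, so it is an SOS. Homogenizing and substituting $u=\delta x$, we find that

$$h^{2d+1}\big((1+\varepsilon_d)h-\delta x\big)-F(\delta x,h) \tag{4}$$

is an SOS of degree at most $2d+2$.

Let $S_t=\delta^tx$ and $\Delta_t=S_t-S_{t-1}=\lambda_tx_{j_t}$. The substitution $v=S_t-\tau\Delta_t$ gives

$$F(S_t,h)-F(S_{t-1},h)=\varepsilon_d^{-1}\int_0^1\Big[\lambda_tx_{j_t}(h-S_t)+\tau\Delta_t^2\Big]\,q(S_t-\tau\Delta_t,h)^2\,d\tau. \tag{5}$$

An integral of squares of polynomials of bounded degree is an SOS, as is seen by integrating Gram matrices. So the first term in brackets contributes $x_{j_t}(h-S_t)\sigma_t$, and the second contributes an SOS of degree at most $2d+2$. The left-hand sides of (5) sum to $F(\delta x,h)$. Adding (4) gives (3). $\square$

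The left-hand side of (3) depends only on the endpoint of the chain. On the right-hand side, each step appears through its own lifting condition, multiplied by the variable being lifted.

### 3.2. Small values of the slack

For $a\in\mathbb Z^m_+$, write $|a|=\sum_ja_j$ and $\binom xa=\prod_j\binom{x_j}{a_j}$. This polynomial vanishes at every $x\in\mathbb Z^m_+$ that does not satisfy $x\ge a$. The next result adapts to general integer variables an exactness property that is familiar for 0-1 programs; see Karlin et al. (2011) and Mastrolilli (2020).

**Proposition 5** *Let $k\in\mathbb Z_+$ and $\delta\in\mathbb Z^m_+$. There is a polynomial $\phi$ of degree at most $k$ such that $k-\delta x-\phi(\delta x)^2$ is a linear combination of the polynomials $\binom xa$ with $|a|\le2k+1$ and $\delta a\ge k+1$.*

**Proof** Choose $\phi$ with $\phi(i)=\sqrt{k-i}$ for $i=0,\dots,k$. Then $k-u-\phi(u)^2$ vanishes at $0,\dots,k$ and has degree at most $2k+1$. It is therefore a linear combination of the $\binom ul$ with $k<l\le2k+1$.

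For $x\in\mathbb Z_+^m$, the binomial theorem gives

$$(1+z)^{\delta x}=\sum_a\binom xa\prod_j\big((1+z)^{\delta_j}-1\big)^{a_j}.$$

Comparing coefficients of $z^l$ expresses $\binom{\delta x}l$ as a combination of the $\binom xa$ with $|a|\le l\le\delta a$. This holds on $\mathbb Z^m_+$, so it is a polynomial identity. $\square$

### 3.3. The relaxation and the cut improvement algorithm

We treat both variants together. With rounding, let $\kappa=1$ and let $K\ge1$ be an integer. Without rounding, let $\kappa=0$ and $K=1$. Set

$$h=s+\kappa,\qquad D=K+d,\qquad\theta=\frac1{(1+\varepsilon_d)(1+\kappa/K)}.$$

Partition $X$ into $X_k=\{x\in X\mid s(x)=k\}$ for $0\le k<K$ and $X_K=\{x\in X\mid s(x)\ge K\}$. We say that $a\in\mathbb Z^m_+$ is *$k$-forbidden* if no $x\in P$ has $s(x)=k$ and $x\ge a$. This is tested by one LP.

To each part we attach a weight $W_k$ and a list $\mathcal G_k$ of polynomials.

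- For $k<K$, let $W_k=1$. The list $\mathcal G_k$ consists of $1$, $\pm(s-k)$, and $\pm\binom xa$ for all $k$-forbidden $a$ with $|a|\le2k+1$.
- Let $W_K=h^{2d+1}$. The list $\mathcal G_K$ consists of $1$, $h(s-K)$, and all $x_j$, $x_j(x_j-1)$ and $x_j(b_i-A_ix)$.

On $X_k$, we have $W_k\ge1$ and $g\ge0$ for all $g\in\mathcal G_k$. Let $\mathcal C_k$ be the cone of polynomials $\sum_{g\in\mathcal G_k}g\sigma_g$, where each $\sigma_g$ is an SOS of degree at most $2D$. None of these objects depends on a lifting order.

**Proposition 6** *If $\delta\in\mathcal D$ and $\kappa=1$, or if $\delta\in\bar{\mathcal D}$ and $\kappa=0$, then $W_k\,(s-\theta\delta x)\in\mathcal C_k$ for $k=0,\dots,K$.*

**Proof** First let $k<K$. Because

$$s-\theta\delta x=(s-k)+\theta(k-\delta x)+(1-\theta)k,$$

it suffices to show that $k-\delta x\in\mathcal C_k$.

Without rounding, $k=0$. By (1), $e_j$ is $0$-forbidden whenever $\delta_j>0$. Hence $-\delta x\in\mathcal C_0$.

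With rounding, by Proposition 5 it suffices to show that every $a$ with $\delta a\ge k+1$ is $k$-forbidden. Let $t$ be the last step with $a_{j_t}\ge1$. Any $x\in P$ with $x\ge a$ lies in $P^{j_t}$ and satisfies $\delta^tx\ge\delta^ta=\delta a\ge k+1$. By (2), $s(x)>k$, as required.

Now let $k=K$. The function $h-\delta^tx$ is nonnegative on $P^{j_t}$. By Farkas' lemma, it is a nonnegative combination of $1$, $x_{j_t}-1$ and the $b_i-A_ix$. So $x_{j_t}(h-\delta^tx)$ is a nonnegative combination of members of $\mathcal G_K$, and the polynomial (3) belongs to $\mathcal C_K$. Finally,

$$h^{2d+1}(s-\theta\delta x)=\theta\,h^{2d+1}\big((1+\varepsilon_d)h-\delta x\big)+\frac{\kappa}{K+\kappa}\,h(s-K)\,h^{2d}\in\mathcal C_K.\qquad\square$$

A *semidefinite formulation* of a set $R$ is a description $R=\{y\mid\exists z:\ \mathcal A(y,z)\succeq0\}$, where $\mathcal A$ is an affine map into symmetric matrices. Its *size* is the order of these matrices.

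**Theorem 7** *For every $\varepsilon\in(0,1)$, there is a set $R$ with $X\subseteq R\subseteq P$ that has a semidefinite formulation of size $nm^{O(1/\varepsilon)}$ and satisfies*

$$\big(\alpha+(1-\varepsilon)\delta\big)y\le r\qquad\forall y\in R,\ \forall\delta\in\mathcal D. \tag{6}$$

*With $\bar{\mathcal D}$ in place of $\mathcal D$, size $nm^{O(1/\sqrt\varepsilon)}$ suffices.*

**Proof** Take $d=\lceil2/\sqrt\varepsilon\rceil$ and, with rounding, $K=\lceil2/\varepsilon\rceil$. Then $\theta\ge1-\varepsilon$.

Let $R$ be the set of $y\in P$ for which there are linear functionals $L_0,\dots,L_K$ on the polynomials of degree at most $2D+2K$ such that

$$L_k(gp^2)\ge0\quad\forall g\in\mathcal G_k,\ \deg p\le D,\qquad\sum_kL_k(W_k)=1,\qquad\sum_kL_k(W_kx_j)=y_j\quad\forall j.$$

For each pair $(k,g)$, the first condition is a semidefinite constraint of order at most $(m+1)^D$. The total size is therefore $nm^{O(K+d)}$.

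If $y\in X_k$, take $L_k(f)=f(y)/W_k(y)$ and let the other functionals be zero. This shows that $X\subseteq R$. For $y\in R$, Proposition 6 gives

$$s(y)-\theta\delta y=\sum_kL_k\big(W_k(s-\theta\delta x)\big)\ge0.$$

Since $\delta y\ge0$, (6) follows. $\square$

Thus $R$ retains a $1-\varepsilon$ fraction of each individual improvement, for all orders simultaneously. Optimizing over the certificates of Proposition 6 yields a cut. The appendix shows how to make this cut exactly valid, even though semidefinite programs are solved only approximately.

**Theorem 8** *Fix $\varepsilon\in(0,1)$. Given $(A,b,\alpha,r)$ as in Section 2.1 and $w\in\mathbb Q^m_+$, of total encoding length $I$, one can compute in time $I^{O(1/\varepsilon)}$ a vector $\gamma\in\mathbb Q^m_+$ such that $(\alpha+\gamma)x\le r$ is valid for $X$ and*

$$w\gamma\ \ge\ (1-\varepsilon)\sup_{\delta\in\mathcal D}w\delta\ \ge\ (1-\varepsilon)\max_\pi w\delta^\pi.$$

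*For unrounded lifting, the corresponding guarantee is obtained in time $I^{O(1/\sqrt\varepsilon)}$.*

## 4. Lower bounds on the size of the relaxation

In this section, we show that the exponent $1/\varepsilon$ in Theorem 7 is necessary, even for 0-1 programs and greedy lifting. In Section 4.1, we give the tools. In Section 4.2, we construct the instances.

We call $R$ an *$\varepsilon$-relaxation* if $X\subseteq R\subseteq\mathbb R^m_+$ and $R$ satisfies $(\alpha+(1-\varepsilon)\delta^\pi)x\le r$ for every order $\pi$. For unrounded lifting we use $\bar\delta^\pi$ instead.

### 4.1. Tools

For $f:\{0,1\}^p\to\mathbb R_+$, let $\deg_{\rm sos}f$ be the least degree of an SOS that agrees with $f$ on $\{0,1\}^p$. The *psd rank* of a nonnegative matrix is the least order of positive semidefinite matrices $U_i,V_j$ for which its entries are $\operatorname{tr}(U_iV_j)$. We use three published results.

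**(a)** If $R$ has a semidefinite formulation of size $\ell$, then every matrix of slacks of points of $R$ in inequalities valid for $R$ has psd rank at most $\ell+1$ (Gouveia et al. 2013, Braun et al. 2019).

**(b)** For $N\ge2p$, consider the matrix with entries $f(z_S)$, where $S$ ranges over the $p$-subsets of $\{1,\dots,N\}$ and $z$ ranges over $\{0,1\}^N$. Its psd rank is at least $C_f(N/\log N)^{(\deg_{\rm sos}f-2)/4}$, where $C_f>0$ depends only on $f$ (Lee et al. 2015, Theorem 1.8).

**(c)** Every SOS that is within $1/100$ of $(|z|-1)(|z|-2)$ on $\{0,1\}^\nu$ has degree $\Omega(\sqrt\nu)$ (Lee et al. 2016, Theorem 1.1).

We also use the parity lower bound of Grigoriev (2001). His argument is given in the appendix in the form we need.

**Proposition 9** *For every large odd $\nu$, there is a simple graph $H$ on $\nu$ vertices, one of degree two and the others of degree three, with the following property. For $z\in\{0,1\}^{E(H)}$, let $f_H(z)$ be the number of vertices of even degree in the subgraph $z$. Then $f_H\ge1$ and $\deg_{\rm sos}(f_H-\frac12)=\Omega(\nu)$.*

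Next, we force greedy lifting from a single seed to produce prescribed inequalities. Let $P_0=\{v\mid A_0v\le b_0\}\subseteq[0,1]^p$ contain the origin and the unit vectors, and let $r\ge1$ be an integer. Define $P$ as the set of $(v,v',v'',u)\in[0,1]^{3p+1}$ with

$$v\le v'+v'',\qquad A_0v'\le(1-u)b_0,\qquad\sum_jv''_j\le u. \tag{7}$$

Take $(r-1)u\le r$ as the seed. Note that $(v,v,0,0)\in X$ for every integer point $v$ of $P_0$.

**Proposition 10** *Let $J=(j_1,\dots,j_T)$ be a list of distinct indices. Assume that, for every $t$, we have $\sum_{i\le t}v_{j_i}<r+1$ on $P_0\cap\{v_{j_t}=1\}$. Then every $\varepsilon$-relaxation for (7) satisfies $\sum_{j\in J}v_j\le r/(1-\varepsilon)$. The same holds for unrounded lifting if "$<r+1$" is replaced by "$\le r$".*

**Proof** Take an order that begins with $v_{j_1},\dots,v_{j_T}$. We show by induction that each of these variables receives the coefficient one.

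Let $\mu$ be the maximum of $\sum_{i\le t}v_{j_i}$ over $P_0\cap\{v_{j_t}=1\}$. At a point of $P$ with $v_{j_t}=1$, the inequalities $v'_{j_t}\le1-u$ and $v''_{j_t}\le u$ are tight. So $v'\in(1-u)(P_0\cap\{v_{j_t}=1\})$, and

$$(r-1)u+\sum_{i\le t}v_{j_i}\le(r-1)u+(1-u)\mu+u=ru+(1-u)\mu.$$

Hence the coefficient one is permitted. The point $(e_{j_t},0,e_{j_t},1)$ rules out any larger coefficient. All other terms of the lifted inequality are nonnegative, and the result follows. $\square$

The seed can be made a violated cut if desired. Add three binary variables, each joined by edge inequalities to all other variables, and give them the coefficient $r$ in the seed. They vanish on the faces used in the proof.

### 4.2. The instances

**Theorem 11** *There are constants $c,\varepsilon_0>0$ such that the following holds for every $\varepsilon\in(0,\varepsilon_0)$. There are 0-1 programs with arbitrarily many variables $m$, with $O(m)$ constraints and a single seed, for which every semidefinite formulation of an $\varepsilon$-relaxation has size at least $m^{c/\varepsilon}$. For unrounded lifting, the same holds with the bound $m^{c\varepsilon^{-1/4}}$.*

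**Proof** We first consider rounded lifting. Let $\nu$ be the largest odd integer at most $1/(6\varepsilon)$. Let $H$ be as in Proposition 9, and let $r=(3\nu-1)/2$. Then $r/(1-\varepsilon)\le r+\frac14$.

The polytope $P_0$ has variables $z_1,\dots,z_N$ and a variable $y_Q$ for each $Q\subseteq\{1,\dots,N\}$ of size two or three. All lie in $[0,1]$, and the constraints are

$$2y_Q+\sum_{e\in Q}z_e\le3. \tag{8}$$

Identify any set $S\subseteq\{1,\dots,N\}$ of size $|E(H)|$, in increasing order, with $E(H)$. Each vertex $i$ of $H$ then determines the set $Q_i\subseteq S$ of its edges, and these sets are distinct. Let $J$ list the $z_e$ with $e\in S$ and the $y_{Q_i}$.

Summing (8) over the $Q_i$ gives $\sum_{j\in J}v_j\le r+\frac12$ on $P_0$. By Proposition 10, every $\varepsilon$-relaxation satisfies $\sum_{j\in J}v_j\le r+\frac14$.

For $z\in\{0,1\}^N$, set $y_Q=\lfloor(3-\sum_{e\in Q}z_e)/2\rfloor$. The slack of (8) is then one if $\sum_{e\in Q}z_e$ is even, and zero otherwise. Therefore

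$$r+\tfrac14-\sum_{j\in J}v_j=\tfrac12\big(f_H(z_S)-\tfrac12\big).$$

By (a), (b) and Proposition 9, the size is at least $C_\varepsilon(N/\log N)^{\Omega(1/\varepsilon)}-1$. Since $m=O(N^3)$, the bound follows for large $N$.

We now consider unrounded lifting. Let $P_0$ have variables $z_i$ and $y_{ij}$ in $[0,1]$, indexed by the elements and pairs of $\{1,\dots,N\}$, with constraints $y_{ij}+z_i+z_j\le2$. Let $r=\binom\nu2+1$, where $\nu$ is the largest integer for which $r/(1-\varepsilon)\le r+\frac1{200}$. Then $\nu=\Theta(\varepsilon^{-1/2})$.

For a $\nu$-subset $S$, let $J$ list first the $y_{ij}$ with $i,j\in S$ and then the $z_i$ with $i\in S$. The hypothesis of Proposition 10 is clear for the $y_{ij}$. If $z_j=1$ for some $j\in S$, then $y_{ij}+z_i\le1$ for all $i\ne j$. The sum over $J$ is then at most $1+(\nu-1)+\binom{\nu-1}2=r$, so the hypothesis also holds for the $z_j$.

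At the integer points with $y_{ij}=1-z_iz_j$, we have

$$r+\tfrac1{200}-\sum_{j\in J}v_j=\tfrac12\Big[(|z_S|-1)(|z_S|-2)+\tfrac1{100}\Big].$$

By (c), this function of $z_S$ has SOS degree $\Omega(\varepsilon^{-1/4})$. Since $m=O(N^2)$, the bound follows from (a) and (b). $\square$

## 5. Repeated lifting for packing problems

For 0-1 packing problems, such as multidimensional knapsack problems, we can let the seed vary and can feed the lifted cuts back into the relaxation. In this section, $P=\{x\in[0,1]^m\mid Ax\le b\}$ with $A\ge0$, and empty sets are allowed.

Let $Y\subseteq[0,1]^m$ be compact, convex and down-closed. Its *lifting closure* $\mathrm{LC}(Y)$ is the set of points of $Y$ that satisfy $\delta x\le r$ for every $r\in\mathbb Z_+$ and every rounded chain for the seed $0\le r$, with $Y$ in place of $P$. It is again compact, convex and down-closed. It contains the integer points of $Y$ and is monotone in $Y$.

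A Chvátal–Gomory cut with nonnegative coefficients arises from such a chain by raising its coefficients one at a time. Appending further steps gives all its rounded liftings. Hence $\mathrm{LC}(Y)$ is contained in the Chvátal closure of $Y$, and it can be much smaller. For the edge relaxation of a complete graph, one round of lifting gives $\sum_jx_j\le1$, whose Chvátal rank grows logarithmically with $m$ (Chvátal 1973).

Let $Y/j$ be the face $Y\cap\{x_j=1\}$ with coordinate $j$ deleted.

**Proposition 12** *For all $k\ge0$, $\mathrm{LC}^k(Y/j)\subseteq\mathrm{LC}^k(Y)/j$.*

**Proof** By monotonicity, it suffices to treat $k=1$. We may assume that $Y/j\ne\emptyset$, so that $e_j\in Y$. Take a rounded chain for $Y$ and $r$, with endpoint $\delta$. Then $\delta_j\le r$.

Delete the steps on $j$. We claim that a rounded chain for $Y/j$ and $r-\delta_j$ remains. If no step on $j$ follows step $t$, the new condition for step $t$ is the old one restricted to $x_j=1$. Otherwise, it follows from the condition of the last step $t^*$ on $j$, because $\delta^t\le\delta^{t^*}$. So $\sum_{l\ne j}\delta_lx_l\le r-\delta_j$ holds on $\mathrm{LC}(Y/j)$. $\square$

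We now work modulo $x_j^2=x_j$. A *level-$\ell$ functional* for $P$ is a linear map $L$ on the polynomials of degree at most $2\ell+1$ such that $L(gp^2)\ge0$ whenever $\deg p\le\ell$ and $g$ is affine and nonnegative on $P$. The Lasserre relaxation $\mathrm{Las}_\ell(P)$ is the set of vectors $(L(x_1),\dots,L(x_m))$ with $L(1)=1$ (Lasserre 2001).

**Theorem 13** *For $k\ge1$ and $\varepsilon\in(0,1)$, there is $\ell=O(k/\varepsilon+k^{3/2}/\sqrt\varepsilon)$ such that every 0-1 packing polytope $P$ satisfies $\mathrm{Las}_\ell(P)\subseteq(1+\varepsilon)\,\mathrm{LC}^k(P)$.*

**Proof** Let $K=\lceil4k/\varepsilon\rceil$, $d=\lceil\sqrt{8k/\varepsilon}\rceil$ and $\rho=(1+\varepsilon_d)(1+1/K)$. Then $\rho^k\le e^{\varepsilon/2}\le1+\varepsilon$. We prove by induction on $i$, for all packing polytopes, that

$$\mathrm{Las}_{2K+i(d+1)}(P)\subseteq\rho^i\,\mathrm{LC}^i(P).$$

The case $i=0$ is clear. Let $i\ge1$, and let $L$ have level $\ell=2K+i(d+1)$ with $L(1)=1$. Put $Y=\mathrm{LC}^{i-1}(P)$. By induction, it suffices to show that $L(\delta x)\le\rho^ir$ for every rounded chain for $Y$ and $r$.

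Assume first that $r<K$. We apply Proposition 5 with right-hand side $r$. Consider $a$ with $|a|\le2r+1$ and $\delta a>r$. If some $a_j\ge2$, then $\binom xa=0$. Otherwise $a$ is a 0-1 point outside $P$, and $\binom xa$ is the monomial $x^a$, which equals its own square. Take a row $g=b_l-A_lx$ with $g(a)<0$. Since $A\ge0$,

$$0\le L(gx^a)\le g(a)L(x^a),$$

so $L(x^a)=0$. Therefore $L(r-\delta x)=L(\phi(\delta x)^2)\ge0$.

Assume now that $r\ge K$, and let $h$ be the constant $\rho^{i-1}(r+1)$. Fix a step $t$, put $j=j_t$, and let $\deg p\le d$. We claim that

$$L\big(x_j(h-\delta^tx)p^2\big)\ge0. \tag{9}$$

By Farkas' lemma, an affine function that is nonnegative on $P/j$ agrees on $\{x_j=1\}$ with one that is nonnegative on $P$. Since $x_j=x_j^2$, it follows that $L'(f)=L(x_jp^2f)$ is a functional of level $\ell-d-1$ for $P/j$.

If $L'(1)=0$, then $L'$ vanishes on all affine functions, and (9) holds. Otherwise, the induction hypothesis and Proposition 12 give

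$$y'=L'(x)/L'(1)\in\rho^{i-1}(Y/j).$$

By (2), $\delta^t_j+\sum_{l\ne j}\delta^t_ly'_l\le\rho^{i-1}(r+1)=h$, which proves (9).

Applying $L$ to (3) now yields $L(\delta x)\le(1+\varepsilon_d)h\le\rho^ir$. $\square$

## 6. Conclusion

We showed that, for bounded pure IPs and lifting from zero, the gain of the best LP-based lifting order can be matched within $1-\varepsilon$ in polynomial time for each fixed $\varepsilon$. With rounding, the worst-case size of a semidefinite relaxation that serves all orders has exponent $\Theta(1/\varepsilon)$. For 0-1 packing problems, a constant Lasserre level approximates any fixed number of rounds over all seeds.

These results are theoretical, and the semidefinite programs are large when $\varepsilon$ is small. Also, the cuts of Theorem 8 may be fractional, so they cannot be used directly in an all-integer primal algorithm. Proposition 2 shows that this limitation is inherent unless P = NP.

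Two questions remain open. First, for unrounded lifting we have only located the optimal exponent between $\varepsilon^{-1/4}$ and $\varepsilon^{-1/2}$. Second, we do not know whether a similar guarantee holds for lifting from interior values, where the new inequality need not dominate the seed.

## Appendix

**Proposition 3** *There is a polynomial $q$ of degree $d$ such that $F(u)=\varepsilon_d^{-1}\int_0^u(1-v)q(v)^2\,dv$ satisfies $u+F(u)\le1+\varepsilon_d$ for all $u\in\mathbb R$.*

**Proof** Let $q$ be the orthogonal polynomial of degree $d$ for the weight $(1-v)^2$ on $[0,1]$, scaled so that $q(1)=1$. Its zeros lie in $(0,1)$, so $q\ge1$ on $[1,\infty)$. Rodrigues' formula reads

$$(1-v)^2q(v)=\frac{2(-1)^d}{(d+2)!}\,\frac{d^d}{dv^d}\Big[v^d(1-v)^{d+2}\Big].$$

Since $q-1$ is $(1-v)$ times a polynomial of degree less than $d$, orthogonality gives $\int_0^1(1-v)q^2\,dv=\int_0^1(1-v)q\,dv$. We integrate by parts $d$ times, noting that all boundary terms vanish:

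$$\int_0^1(1-v)q\,dv=\frac{2\,d!}{(d+2)!}\int_0^1v^d(1-v)\,dv=\frac{\varepsilon_d^2}2.$$

So $F(1)=\varepsilon_d/2$. As $F$ is nondecreasing on $(-\infty,1]$, the result holds for $u\le1$. For $u=1+z$ with $z>0$,

$$u+F(u)\le1+z+\frac{\varepsilon_d}2-\frac{z^2}{2\varepsilon_d}=1+\varepsilon_d-\frac{(z-\varepsilon_d)^2}{2\varepsilon_d}.\qquad\square$$

**Proof of Theorem 8** Choose $K$ and $d$ as in Theorem 7 for the accuracy $\varepsilon/2$. The lists $\mathcal G_k$ are found by solving $m^{O(K)}$ LPs. Let $\mathrm{OPT}$ be the supremum of $w\delta$ over the chains considered.

We first bound the certificates. Compute an integer $U\le2^{\mathrm{poly}(I)}$ such that $x_j\le U$ and $|s(x)|+1\le U$ on $P$. Evaluating (1) or (2) at a point of $P^j$ gives $\delta_j\le U$, and so $\sum_t\lambda_t\le mU$. The Farkas multipliers in Proposition 6 can be taken to be basic solutions, and are then at most $2^{\mathrm{poly}(I)}$.

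All other polynomials in Propositions 4 and 5 come from fixed polynomials, depending only on $\varepsilon$, by substituting $h$, $S_t$ and $\Delta_t$, or from the binomial expansion in Proposition 5. Hence the certificates of Proposition 6 have Gram matrices of trace at most $B=2^{C_\varepsilon\mathrm{poly}(I)}$, uniformly over all chains.

Let $\mathbf v$ be the vector of monomials of degree at most $D$. Consider the convex body

$$\mathcal B=\big\{(\gamma,Z)\ \big|\ 0\le\gamma_j\le U,\ \ Z_{k,g}\succeq0,\ \ \operatorname{tr}Z_{k,g}\le B\big\}.$$

Let $e(\gamma,Z)$ be the sum of the absolute values of all coefficients of the polynomials

$$W_k(s-\gamma x)-\sum_{g\in\mathcal G_k}g\,\mathbf v^TZ_{k,g}\mathbf v,\qquad k=0,\dots,K.$$

Define $\zeta=U^{2D+2K}e(\gamma,Z)$ and $\Phi=w\gamma-\|w\|_1\zeta$. The function $\Phi$ is concave, and Proposition 6 gives $\max_{\mathcal B}\Phi\ge\theta\,\mathrm{OPT}$.

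The body $\mathcal B$ has explicit inner and outer balls and a polynomial-time membership test. The Lipschitz constant of $\Phi$ has polynomial encoding length. So the ellipsoid method (Grötschel et al. 1988, Theorem 4.3.13), followed by a small contraction toward the center of $\mathcal B$, finds a rational point of $\mathcal B$ with $\Phi\ge\theta\,\mathrm{OPT}-\xi$. The running time is polynomial in $I^{K+d}$ and $\log(1/\xi)$.

We now make the cut exactly valid. For $x\in X_k$, we have $W_k(s-\gamma x)\ge-\zeta$ and $W_k\ge1$. Hence $\gamma x\le s(x)+\zeta$ on $X$. Put $\gamma'_j=\max\{\gamma_j-\zeta,0\}$, and let $x\in X$.

If $\gamma'x=0$, then $\gamma'x\le s(x)$ because the seed is valid. Otherwise, some $j$ has $x_j\ge1$ and $\gamma_j>\zeta$, so that $\gamma'x\le\gamma x-\zeta\le s(x)$. Thus $(\alpha+\gamma')x\le r$ is valid, and $w\gamma'\ge\Phi$.

It remains to choose $\xi$. If $\mathrm{OPT}=0$, there is nothing to prove. Otherwise some chain has a step on a variable $j$ with $w_j>0$, and this step alone is also a chain. The largest one-step improvement of $x_j$ is at least one with rounding. Without rounding, it is the positive number $\min_{P^j}s(x)/x_j$, which is attained at a vertex. So $\mathrm{OPT}\ge2^{-\mathrm{poly}(I)}$, and we take $\xi$ to be $\varepsilon/2$ times this bound. $\square$

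**Proof of Proposition 9** Take a cubic expander on $\nu-1$ vertices (Bollobás 1988) and subdivide one edge. For an absolute constant $c_1>0$, the resulting graph $H$ satisfies $|\partial W|\ge c_1|W|$ for all vertex sets with $|W|<\nu/2$. Here $\partial W$ denotes the set of edges leaving $W$. Since $\nu$ is odd, every subgraph has a vertex of even degree, so $f_H\ge1$.

For $E'\subseteq E(H)$, let $\chi_{E'}=(-1)^{\sum_{e\in E'}z_e}$. Every cut equals $\partial W$ for a unique $W$ with $|W|<\nu/2$. Define a linear functional by $L(\chi_{\partial W})=(-1)^{|W|}$ for these $W$, and by $L(\chi_{E'})=0$ when $E'$ is not a cut. Then $L(1)=1$ and

$$L(f_H)=\sum_i L\big((1+\chi_{\partial\{i\}})/2\big)=0.$$

Let $\ell<c_1\nu/8$. Call two edge sets of size at most $\ell$ equivalent if their symmetric difference is a cut. Within a class with representative $E_0$, write $E'\triangle E_0=\partial W_{E'}$, where $|W_{E'}|\le2\ell/c_1<\nu/4$. For $E',E''$ in this class, $|W_{E'}\triangle W_{E''}|<\nu/2$, and so

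$$L(\chi_{E'}\chi_{E''})=(-1)^{|W_{E'}|}(-1)^{|W_{E''}|}.$$

Across classes the value is zero. Hence $L(p^2)\ge0$ whenever $\deg p\le\ell$. Since $L(f_H-\frac12)<0$, we obtain $\deg_{\rm sos}(f_H-\frac12)>2\ell$. $\square$
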